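# The Exact Price of Full-Input Coding in Rate-Distortion Theory for Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**—Harell *et al.* proved that coding the input of a task model and coding its features have the same rate-distortion function, provided the backend gains nothing from outputs that the full model cannot produce. In regression this proviso can fail. We remove it for mean squared error and determine exactly what replaces equality. For every output dimension $k$ and every $\gamma\in[1,2]$, we find the smallest constant $\Gamma_k(\gamma)$ such that, for all models, sources and distortions $D$, full-input coding at distortion $\gamma D$ needs at most $\Gamma_k(\gamma)$ more rate than model splitting at distortion $D$. The worst case is always an output distributed uniformly on a sphere. The proof determines the best constant in the maximum principle for the Gaussian kernel in every dimension. For other distortion measures and finitely many model outputs, we give a necessary and sufficient condition for equality on all sources.

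**Index Terms**—Rate-Distortion Theory, Coding for Machines, Split Computing, Maximum Principle.

## 1 Introduction

An edge device that relies on a remote model must compress what it sends, and it has three standard ways to do so [1]. In *full-input* coding, the server decodes an input and runs the whole model. In *model splitting*, the device runs the first layers and encodes their output. In *direct* coding, the device encodes the input and the server decodes features.

The central result of Harell *et al.* [1] is that the three approaches have the same optimal performance. For the last two this is unconditional. For the first it needs a hypothesis, because a decoder of features has more freedom than a decoder of inputs: it can produce a tensor that no input generates. Under mean squared error (MSE) this freedom is useful, since the best estimate is an average of model outputs, and such an average need not be a model output. We determine how much the freedom can be worth. Our contributions are:

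- We bound the full-input rate by the model-splitting rate plus a constant, with no hypothesis on the range of the model. The constant is the best possible in every dimension, and an explicit model attains it.
- We find the exact trade-off between this extra rate and extra distortion.
- We characterise when the equality of [1] holds for all sources, for general distortion measures and finite output sets.

Section 2 reviews earlier work and states the results, Section 3 discusses codec design, and Section 4 concludes. Proofs of the theorems are collected in Appendix A. Capital letters $X,Y,T$ denote random variables and script letters denote sets. Logarithms are natural, except that quoted numerical rates are in bits.

## 2 Rate-Distortion Theory for Machines

### 2.1 Earlier Work

Choi and Bajić [2] showed that model splitting never needs more rate than full-input coding. The converse is [1, Theorem 2]. It assumes that every decoded backend output lies in the image of the model or, in a variant, can be replaced by a single point of that image at no cost. Later work computes bounds for classification [3] and accounts for uncertain labels [4]. Furutanpey and Bunte [5] treat families of tasks and bound the loss from restricting the *encoder* to features, but they keep the assumption that both decoders can reach the same predictions.

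The closest results without that assumption come from rate-distortion-perception theory, where the reconstruction must have the law of the source. The posterior sampling argument of Blau and Michaeli [6] shows that doubling the MSE always suffices, which is the endpoint $\gamma=2$ of our Theorem 1. By Zou, Chen, Özgür and Wang [7, Theorem 1], a law on $\mathbb R^k$ with covariance $\Sigma\succ0$ has, for $0\le c<1$, a coupling with itself whose MSE is at most $2(1-c)\operatorname{tr}\Sigma$ and whose mutual information is at most $-\frac k2\log(1-c^2)$. Applied conditionally on the decoded output, this yields a version of Theorem 1 with that constant, where $c=1-\gamma/2$.

We regard this consequence of [7] as the best bound previously available. We will see that it has the right growth in $k$, but is optimal for no $k$ and no $\gamma<2$. The inequality of [7] is already tight for Gaussian laws, so the exact constant requires another method.

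The spherical source itself is analysed in [8], [9]. What is new here is that it is the worst case among all sources.

### 2.2 Tools from Traditional Rate-Distortion Theory

Consider a source $W$, a reproduction set $\mathcal C$, a distortion $d$ and a slope $s>0$. Let $w$ be a positive function with bounded logarithm such that $\mathbb E[w(W)e^{-sd(W,y)}]\le M$ for all $y\in\mathcal C$. By the Donsker–Varadhan inequality, every $\mathcal C$-valued $\widehat W$ satisfies

$$I(W;\widehat W)+s\,\mathbb E\,d(W,\widehat W)\ \ge\ \mathbb E\log w(W)-\log M. \tag{1}$$

For finite alphabets the bound is tight: there is a $w$, admissible with $M=1$, for which the minimum of the left side equals $\mathbb E\log w(W)$ [10, Theorem 9.4.1]. We also use the data processing inequality (DPI) and the convexity of rate-distortion functions.

### 2.3 Problem Formulation

We follow the notation of [1]. A task model $f=h\circ g$ consists of measurable maps $g:\mathcal X\to\mathcal Y$ and $h:\mathcal Y\to\mathcal T$. Put $Y=g(X)$ and $T=f(X)$. For a task distortion $d_T$, the full-input and model-splitting rates are

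$$R_X(D;T)=\inf\{I(X;\widehat X):\ \mathbb E\,d_T(T,f(\widehat X))\le D\},$$
$$R_Y(D;T)=\inf\{I(Y;\widehat Y):\ \mathbb E\,d_T(T,h(\widehat Y))\le D\}.$$

The direct-coding rate $R_{XY}$ equals $R_Y$ [1, Theorem 1], and $R_Y\le R_X$ [2].

Let $\Omega$ be uniform on the unit sphere of $\mathbb R^k$, with first coordinate $\Omega_1$. For $\gamma\in[1,2]$, define

$$\Gamma_k(\gamma)=\max_{s\ge0}\Big\{(2-\gamma)s-\log\mathbb E\,e^{2s\Omega_1}\Big\}. \tag{2}$$

**Theorem 1.** *Let $\mathcal T=\mathbb R^k$, $d_T(t,\hat t)=\|t-\hat t\|^2$ and $\mathbb E\|T\|^2<\infty$. For every task model, every $D>0$ and every $\gamma\in[1,2]$,*

$$R_X(\gamma D;T)\le R_Y(D;T)+\Gamma_k(\gamma). \tag{3}$$

*For each $k$ there are a model, a source and a value of $D$ giving equality for all $\gamma\in[1,2]$.*

In particular, $0\le R_X(D;T)-R_Y(D;T)\le\Gamma_k(1)$, and both ends are attained. For scalar regression, $\Gamma_1(1)=\frac34\log3-\log2$, or about $0.189$ bit. For $k=2$ and $k=3$ the values are about $0.387$ and $0.590$ bit. The general size of the constant is as follows.

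**Corollary 1.1.** *For $1\le\gamma<2$ and $c=1-\gamma/2$,*

$$-\frac{k+2}2\log\Big(1-\frac{kc^2}{k+2}\Big)\ \le\ \Gamma_k(\gamma)\ <\ -\frac k2\log(1-c^2).$$

*Hence $\Gamma_k(1)$ lies below $\frac k2\log\frac43$, by less than $0.066$ bit.*

Theorem 1 rests on an inequality for sums of Gaussians.

**Theorem 2.** *Let $\mathcal S\subset\mathbb R^k$ be finite, and let $\nu:\mathcal S\to(0,\infty)$ satisfy $\sum_t\nu(t)e^{-\|t-a\|^2}\le1$ for every $a\in\mathcal S$. Then, for $\gamma\in[1,2]$ and every $y\in\mathbb R^k$,*

$$\sum_t\nu(t)e^{-\gamma\|t-y\|^2}\le e^{\Gamma_k(\gamma)}.$$

*No smaller constant has this property.*

For $\gamma=1$, the existence of some constant depending only on $k$ is a case of Ugaheri's maximum principle [11]. Theorem 2 gives the best one: an isotropic Gaussian mixture with a common variance exceeds its largest value at the component centres by a factor of at most $e^{\Gamma_k(1)}$.

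#### 2.3.1 Example of a Model Attaining the Bound

Let $X$ be standard Gaussian on $\mathcal X=\mathbb R^k\setminus\{0\}$, let $g(x)=x/\|x\|$, and let $h$ be the identity on $\mathcal Y=\mathbb R^k$. This model outputs a normalised embedding. Decoding $\widehat Y=0$ gives $R_Y(1;T)=0$.

A full-input decoder can only produce unit vectors $a$, and for these $\mathbb E\,e^{-s\|T-a\|^2}=e^{-2s}\,\mathbb E\,e^{2s\Omega_1}$. Using (1) with $w=1$ and optimising over $s$ gives $R_X(\gamma;T)\ge\Gamma_k(\gamma)$. Thus (3) is an equality at $D=1$.

The gap is not confined to low rates. Append to the input an independent uniform index $J\in\{1,\dots,L\}$, and shift the output by a vector $c_J$, where the shifts are at least $2+r$ apart. Sending $J$ gives $R_Y(1;T)\le\log L$. In (1) we may take $M=L^{-1}e^{-2s}\,\mathbb E\,e^{2s\Omega_1}+e^{-sr^2}$. Together with (3), this shows that $R_Y(1;T)\to\log L$ and $R_X(\gamma;T)\to\log L+\Gamma_k(\gamma)$ as $r\to\infty$.

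### 2.4 Multiple Splitting Options

Suppose the model can be cut at either of two feature tensors, $Y_1$ or $Y_2$. Since $R_{Y_1}\le R_X$, applying Theorem 1 at $Y_2$ gives the following.

**Corollary 1.2.** *In the setting of Theorem 1, any two cut points, in either order, satisfy*

$$R_{Y_1}(\gamma D;T)\le R_{Y_2}(D;T)+\Gamma_k(\gamma).$$

The penalty therefore does not accumulate with depth. If MSE is measured at a later distillation point instead of the task output, the same statement applies to the truncated model, with $k$ the dimension of the distilled tensor.

#### 2.4.1 Alternative Distortion

For other distortion measures we can say exactly when the gap vanishes for all sources. The single replacement point of [1] must be relaxed to a mixture. The argument is the familiar minimax link between dominated actions and actions that are never optimal [12].

**Theorem 3.** *Let $\mathcal A=f(\mathcal X)$ be finite, and let $d_T$ be finite and nonnegative with $d_T(t,t)=0$. Then $R_X(D;T)=R_Y(D;T)$ for all laws of $X$ and all $D>0$ if and only if, for every $\hat t\in h(\mathcal Y)$, some distribution $\mu$ on $\mathcal A$ satisfies*

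$$\sum_{a\in\mathcal A}\mu(a)\,d_T(t,a)\le d_T(t,\hat t)\qquad\text{for all }t\in\mathcal A. \tag{4}$$

For example, take a $C$-class model with zero-one loss whose backend can also be made to abstain, at cost $\varepsilon$. Equality holds for all sources exactly when $\varepsilon\ge1-1/C$.

## 3 Design Considerations

In the limit of optimal coding under MSE, the results have three consequences.

- The worst-case cost of keeping an input-domain interface depends only on the output dimension. For a model that regresses four box coordinates, it is below one bit per input, whatever the resolution or depth.
- Extra distortion reduces this cost quickly. It is at most $0.208$ bit per output coordinate at equal MSE, at most $0.047$ bit per coordinate at $1.5$ times the MSE, and zero at twice the MSE.
- If a practical full-input codec trails a split codec by more than these amounts, the excess is due to the suboptimality of that codec.

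## 4 Summary and Conclusion

For MSE tasks, we have replaced the conditional equality of [1] by an unconditional inequality that is exact in every dimension and for every distortion factor between one and two. The results concern informational rate-distortion functions and do not address complexity. We have not determined the best constants for $\gamma<1$ or for other distortion measures.

## References

[1] A. Harell, Y. Foroutan, N. Ahuja, P. Datta, B. Kanzariya, V. S. Somayazulu, O. Tickoo, A. de Andrade, and I. V. Bajić, "Rate-distortion theory in coding for machines and its applications," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2025. arXiv:2305.17295.

[2] H. Choi and I. V. Bajić, "Scalable image coding for humans and machines," *IEEE Trans. Image Process.*, vol. 31, 2022.

[3] I. V. Bajić, "Rate-accuracy bounds in visual coding for machines," arXiv:2505.14980, 2025.

[4] A. Enttsel and V. Corlay, "Model-aware rate-distortion limits for task-oriented source coding," arXiv:2602.12866, 2026.

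[5] A. Furutanpey and K. Bunte, "On task scope and information retention in source coding," arXiv:2609.37575, 2026.

[6] Y. Blau and T. Michaeli, "Rethinking lossy compression: The rate-distortion-perception tradeoff," in *Proc. ICML*, 2019.

[7] J. Zou, J. Chen, A. Özgür, and J. Wang, "A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception," arXiv:2610.25041, 2026.

[8] A. Dytso and M. Cardone, "Uniform distribution on $(n-1)$-sphere: Rate-distortion under squared error distortion," in *Proc. IEEE ISIT*, 2024.

[9] J. Zou, A. Hussein, and J. Chen, "The distortion-rate-perception function of spherical sources with limited common randomness," arXiv:2612.16018, 2026.

[10] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[11] T. Ugaheri, "On the general potential and capacity," *Japan. J. Math.*, vol. 20, 1950.

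[12] D. G. Pearce, "Rationalizable strategic behavior and the problem of perfection," *Econometrica*, vol. 52, 1984.

[13] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge Univ. Press, 1944.

[14] H. Cohn and A. Kumar, "Universally optimal distribution of points on spheres," *J. Amer. Math. Soc.*, vol. 20, 2007.

[15] C. J. Paciorek and M. J. Schervish, "Nonstationary covariance functions for Gaussian process regression," in *Proc. NIPS*, 2003.

## Appendix A: Theorem Proofs

### A.1 From the Maximum Principle to Rates

**Theorem 1.** *Under MSE, $R_X(\gamma D;T)\le R_Y(D;T)+\Gamma_k(\gamma)$, and equality can occur.*

*Proof.* The equality case is Section 2.3.1. For the inequality we use Theorem 2, proved in A.4.

First let $W$ have finite support $\mathcal S\subset\mathbb R^k$, and let $\rho$ be its rate-distortion function with reproduction set $\mathcal S$. We claim that every $\mathbb R^k$-valued $\widehat W$ with $\mathbb E\|W-\widehat W\|^2\le D$ satisfies

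$$\rho(\gamma D)\le I(W;\widehat W)+\Gamma_k(\gamma). \tag{5}$$

We may assume $\rho(\gamma D)>0$. Since $\rho$ is convex and eventually zero, it has a supporting line at $\gamma D$ of slope $-s<0$. The tightness of (1) gives a function $w$ with

$$\rho(\gamma D)+s\gamma D=\mathbb E\log w(W),\qquad \mathbb E\big[w(W)e^{-s\|W-a\|^2}\big]\le1\quad(a\in\mathcal S).$$

Apply Theorem 2 to the points $\sqrt s\,t$ with weights $\Pr(W=t)\,w(t)$. It gives $\mathbb E[w(W)e^{-\gamma s\|W-y\|^2}]\le e^{\Gamma_k(\gamma)}$ for all $y\in\mathbb R^k$. Now (1), at slope $\gamma s$, reads $I(W;\widehat W)+\gamma sD\ge\mathbb E\log w(W)-\Gamma_k(\gamma)$. This is (5).

For general $T$, fix $\varepsilon>0$ and a dense sequence in $f(\mathcal X)$. Let $W$ be the point nearest to $T$ among its first $N$ terms. By dominated convergence, $\mathbb E\|T-W\|^2\le\varepsilon^2$ for large $N$. Sending a preimage of $W$ shows that $R_X(\,\cdot\,;T)$ is finite on $(0,\infty)$. Being convex, it is continuous there.

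Let $\widehat Y$ have task distortion at most $D$, and put $\widehat W=h(\widehat Y)$. Then $\mathbb E\|W-\widehat W\|^2\le(\sqrt D+\varepsilon)^2$. Since $W$ is a function of $Y$, the DPI gives $I(W;\widehat W)\le I(Y;\widehat Y)$. Pass $W$ through a channel attaining $\rho(\gamma(\sqrt D+\varepsilon)^2)$, and let $\widehat X$ be a fixed preimage under $f$ of its output. By (5), the DPI and the triangle inequality in $L^2$,

$$R_X\Big(\big(\sqrt\gamma(\sqrt D+\varepsilon)+\varepsilon\big)^2;T\Big)\le I(Y;\widehat Y)+\Gamma_k(\gamma).$$

Let $\varepsilon\to0$ and take the infimum over $\widehat Y$. ∎

### A.2 The Spherical Constant

From now on, $n=k+2$ and $\eta=2-\gamma\in(0,1]$. With $(\alpha)_i$ the rising factorial, put

$$F_\alpha(\zeta)=\sum_{i\ge0}\frac{\zeta^i}{i!\,(\alpha)_i},\qquad F=F_{k/2}.$$

The moments $\mathbb E\,\Omega_1^{2i}=(1/2)_i/(k/2)_i$ give $\mathbb E\,e^{2s\Omega_1}=F(s^2)$. The derivative of $\log F(s^2)$ increases strictly from $0$ to $2$, so (2) has a unique maximiser $z_0>0$. It satisfies

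$$\frac{F'(z_0^2)}{F(z_0^2)}=\frac\eta{2z_0},\qquad m:=e^{-\Gamma_k(\gamma)}=e^{-\eta z_0}F(z_0^2). \tag{6}$$

**Lemma 1.** *We have*

$$\frac{k\eta}{4-k\eta^2/n}\le z_0<\frac{k\eta}{4-\eta^2}\le\frac{k\eta}3,\qquad\log F(z_0^2)\le\frac29k\eta^2, \tag{7}$$

$$F(z_0\zeta)\ge F(z_0^2)\Big(1+\frac{\eta(\zeta-z_0)}n\Big)^{n/2}\qquad(\zeta\ge0). \tag{8}$$

*Proof.* We first show that $k/n\le FF''/F'^2<1$ on $[0,\infty)$. For the upper bound, $F(\zeta)=\prod_i(1+4\zeta/\omega_i^2)$, where the $\omega_i$ are the positive zeros of the Bessel function $J_{k/2-1}$ [13, Ch. XV]. Hence $(\log F)''<0$.

For the lower bound, $(\alpha)_i(\alpha+2)_i\le(\alpha+1)_i^2$ and Cauchy–Schwarz give $F_{\alpha+1}^2\le F_\alpha F_{\alpha+2}$. Now use $F_\alpha'=F_{\alpha+1}/\alpha$ and $F_\alpha''=F_{\alpha+2}/(\alpha(\alpha+1))$ with $\alpha=k/2$.

The series satisfies $\zeta F''+\frac k2F'=F$. At $\zeta=z_0^2$, (6) turns this into $z_0=k\eta/(4-\vartheta\eta^2)$, where $\vartheta=FF''/F'^2\in[k/n,1)$. This proves the bounds on $z_0$. Termwise, $F(\zeta)\le e^{2\zeta/k}$, which completes (7).

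Finally, $FF''\ge\frac knF'^2$ says that $F^{2/n}$ is convex, and (8) is its tangent inequality at $z_0^2$. The base in (8) is positive because $\eta z_0/n\le1/3$. ∎

*Proof of Corollary 1.1.* The derivative of $\Gamma_k(2-\eta)$ in $\eta$ is $z_0$, and $\Gamma_k(2)=0$. Integrating (7) gives both bounds. At $c=1/2$, the lower bound equals

$$\frac n2\log\frac43-\frac n2\log\Big(1+\frac2{3n}\Big)\ \ge\ \frac k2\log\frac43-\Big(\frac13-\log\frac43\Big),$$

and the last bracket is less than $0.066$ bit. ∎

### A.3 A Scalar Inequality

The next lemma does not involve the dimension. Put $v_0=\frac29\eta^2$. For $u,v\ge-v_0$, define

$$\Delta(u,v)=\frac{\eta(u-v)}{3+\eta(u+v)},\qquad j(u,v)=\frac{(u-v)^2}{3+\eta(u+v)}+\frac14\log\big(1-\Delta(u,v)^2\big).$$

With $\tau=\tau(u)=u/(3+u)$, also define

$$q(\tau)=1+3\tau+\tfrac83\tau^2=1+u-\big(u+\tfrac13\big)\tau^2,$$

$$b(u)=j(u,0)-\frac u2+\frac12\log q(\tau),\qquad \ell(\delta)=\frac13\log\cosh\frac{3\delta}2.$$

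**Lemma 2.** *For all $u,v\ge-v_0$, we have $j(u,v)\le\ell(u-v)+b(u)+b(v)$.*

*Proof.* **Step 1: properties of $b$.** Let $p=3/(3+u)$ and $p_\eta=3/(3+\eta u)$. Differentiation gives $18\,b'(u)=u\,\Xi$, where

$$\Xi=6p_\eta+6p_\eta^2-\frac{\eta^2p_\eta^2}{2-p_\eta}-3p-3p^2-\chi p^3,\qquad\chi=\frac{11+24\tau}{3+9\tau+8\tau^2}.$$

The inequality $\chi\le4$ is equivalent to $(1+4\tau)(1+8\tau)\ge0$, which holds because $\tau\ge-2/25$.

If $u\ge0$, then $p\le p_\eta\le1$, so $\Xi\ge3p+2p^2-4p^3>0$.

If $-2/9\le u\le0$, then $1+\eta|u|/3\le p_\eta\le p\le27/25$. Hence $6p_\eta+6p_\eta^2\ge12+6\eta|u|$ and $p_\eta^2/(2-p_\eta)\le4/3$. The function $3p+3p^2+4p^3$ is convex in $u$, equals $10$ at $u=0$, and is less than $12$ at $u=-2/9$. It is therefore at most $10+9|u|$, and

$$\Xi\ge2-\tfrac43\eta^2-(9-6\eta)|u|\ge\tfrac43\eta(1-\eta)\ge0.$$

Since $b(0)=0$, the function $b$ is nonnegative, and it is nondecreasing on $[0,\infty)$. Subtracting its nonnegative counterpart for $\eta=1$, and using $0\le\Delta(u,0)\le\tau$, gives

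$$b(u)\ge\frac{u^2}{3+\eta u}-\frac{u^2}{3+u}=\frac{(1-\eta)u^3}{(3+u)(3+\eta u)}\qquad(u\ge0). \tag{9}$$

**Step 2: reduction to $v=-v_0$.** By symmetry, assume $\delta=u-v\ge0$. With $\delta$ fixed, decreasing $v$ increases $\Delta$. This increases $j=\delta\Delta/\eta+\frac14\log(1-\Delta^2)$, because

$$\frac\Delta{2(1-\Delta^2)}\le\frac\Delta{1-\Delta}=\frac{\eta\delta}{3+2\eta v}\le\frac\delta\eta.$$

Put $u_0=\delta-v_0\le u$. By Step 1, it is enough to prove

$$j(u_0,-v_0)\le\ell(\delta)+b(\max\{u_0,0\}). \tag{10}$$

**Step 3: the case $\delta\le1$.** Let $r=3+\eta\delta-\frac49\eta^3$. Using $\log(1-\Delta^2)\le-\Delta^2$,

$$j(u_0,-v_0)\le\frac{\delta^2(r-\eta^2/4)}{r^2}\le\frac{\delta^2}{r+\eta^2/4}\le\frac{\delta^2}{3+\eta\delta-\eta^3/4}.$$

Integrating $\tanh y\ge y/\sqrt{1+y^2}$ for $y\ge0$ gives $\log\cosh y\ge\sqrt{1+y^2}-1$. Hence

$$\ell(\delta)\ge\frac{3\delta^2}{4+\sqrt{16+36\delta^2}}\ge\frac{\delta^2}{11/4+\delta}.$$

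The last step is $\sqrt{16+36\delta^2}\le17/4+3\delta$, which holds at $\delta=0$ and $\delta=1$, and in between by convexity. Subtracting,

$$j(u_0,-v_0)-\ell(\delta)\le\frac{(1-\eta)\,\delta^2\,\big[\delta-(1+\eta+\eta^2)/4\big]}{(11/4+\delta)(3+\eta\delta-\eta^3/4)}.$$

If the square bracket is nonpositive, (10) follows. Otherwise $\delta>1/4>v_0$, so $u_0>0$. Since $\delta+\eta^2\le1+\eta$, the bracket is at most $\frac34(\delta-3v_0)$. Also $\delta^2(\delta-3v_0)\le u_0^3$, and the denominator is at least $(11/12)^2(3+u_0)(3+\eta u_0)$. As $(11/12)^2>3/4$, (9) gives (10).

**Step 4: the case $\delta\ge1$.** Now $u_0>3/4$, so $\tau=\tau(u_0)\in[1/5,1]$. Put $\Delta_0=\Delta(u_0,0)$ and $\Delta_1=\Delta(u_0,-v_0)$. Then

$$\Delta_1-\Delta_0=\frac{\eta v_0(1+\Delta_1)}{3+\eta u_0}\ge0,\qquad\Delta_0\le\tau,\qquad\Delta_1\le\frac{u_0+1/4}{u_0+11/4}=\frac{11\tau+1}{\tau+11}.$$

Dropping the nonpositive difference of the logarithmic terms,

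$$j(u_0,-v_0)-j(u_0,0)\le\frac{\delta\Delta_1-u_0\Delta_0}\eta=\frac{v_0}\eta(\Delta_0+\Delta_1+\Delta_0\Delta_1)\le\frac{2\eta}9\,\xi(\tau),$$

where $\xi(\tau)=\frac{12(1+\tau)^2}{11+\tau}-1$. Moreover $\ell(\delta)\ge\frac\delta2-\frac13\log2$. So the right side of (10) minus its left side is at least

$$\frac12\log q(\tau)-\frac{\log2}3-\frac{2\eta\,\xi(\tau)-\eta^2}9.$$

This is concave on $[1/5,1]$, because $\xi$ is convex and $qq''<q'^2$ there. It remains to check the endpoints.

- At $\tau=1/5$, we have $q=128/75$ and $2\eta\xi-\eta^2\le\xi^2=(19/35)^2$. The value exceeds $0.2672-0.2311-0.0328>0$.
- At $\tau=1$, we have $q=20/3$ and $2\eta\xi-\eta^2=6\eta-\eta^2\le5$. The value exceeds $0.948-0.232-0.556>0$. ∎

### A.4 The Maximum Principle

**Theorem 2.** *If $\sum_t\nu(t)e^{-\|t-a\|^2}\le1$ on $\mathcal S$, then $\sum_t\nu(t)e^{-\gamma\|t-y\|^2}\le e^{\Gamma_k(\gamma)}$ on $\mathbb R^k$, and the constant is optimal.*

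We turn the hypothesis into an energy bound and compare that energy with a positive definite kernel, in the manner of linear programming bounds [14]. The kernel comes from Gaussians of varying width, a construction known in spatial statistics [15]. We choose widths and amplitudes so that the comparison is exact on the sphere of radius $\sqrt{z_0}$.

*Proof.* Assume $\gamma<2$. The case $\gamma=2$ follows by continuity.

**Step 1: an energy bound.** Let $M=\max_y\sum_t\nu(t)e^{-\gamma\|t-y\|^2}$, and translate so that the maximum is at $y=0$. We must show $M\le1/m$, so we may assume $M\ge1/m$.

Write $z_t=\|t\|^2$ and $\mu(t)=\nu(t)e^{-\gamma z_t}/M$. Then $\mu$ is a probability distribution. The gradient vanishes at the maximum, so $\sum_t\mu(t)\,t=0$. The hypothesis becomes

$$\sum_t\mu(t)\,e^{(1-\eta)z_t-z_a+2t\cdot a}\le\frac1M\qquad(a\in\mathcal S). \tag{11}$$

By Jensen's inequality, $\sum_t\mu(t)e^{2t\cdot a}\ge1$. Taking $a$ of least norm in (11) therefore gives $e^{-\eta z_a}\le1/M$, and the same bound follows for every point of $\mathcal S$. By (6) and (7), for $t\in\mathcal S$,

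$$u_t:=\frac{\eta(z_t-z_0)}n\ \ge\ -\frac{\log F(z_0^2)}n\ \ge\ -v_0.$$

Define

$$H(t,a)=\tfrac12\big(e^{-\eta z_t}+e^{-\eta z_a}\big)=e^{-\eta(z_t+z_a)/2}\cosh\frac{\eta(z_t-z_a)}2.$$

The symmetrisation of $e^{(1-\eta)z_t-z_a}$ in $(t,a)$ is $e^{-\eta(z_t+z_a)/2}\cosh\frac{\gamma(z_t-z_a)}2$. This is at least $H(t,a)$, since $\gamma\ge\eta$. Averaging (11) over $a\sim\mu$ gives the second of the two bounds

$$H\le\frac1M\ \text{ on }\mathcal S\times\mathcal S,\qquad\sum_{t,a}\mu(t)\mu(a)H(t,a)\,e^{2t\cdot a}\le\frac1M. \tag{12}$$

**Step 2: a positive definite kernel.** For any $t\in\mathbb R^k$ with $u_t\ge-v_0$, put $\sigma_t=1+\frac23\eta u_t>0$, and define $\psi_t,\phi_t\in L^2(\mathbb R^k)$ by

$$\psi_t(y)=\Big(\frac{4\sigma_t}\pi\Big)^{k/4}e^{z_t-2\|\sqrt{\sigma_t}\,y-t\|^2},\qquad\phi_t=e^{-\eta z_t/2-n\,b(u_t)}\,\psi_t.$$

For two such points $t,a$, let

$$\Delta=\Delta(u_t,u_a)=\frac{\sigma_t-\sigma_a}{\sigma_t+\sigma_a},\qquad\lambda=\lambda(t,a)=\sqrt{1-\Delta^2}=\frac{2\sqrt{\sigma_t\sigma_a}}{\sigma_t+\sigma_a}\in(0,1].$$

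A Gaussian integral gives

$$\langle\psi_t,\psi_a\rangle=\lambda^{k/2}e^{(z_t-z_a)\Delta+2\lambda\,t\cdot a}=\lambda^{-1}e^{n\,j(u_t,u_a)+2\lambda\,t\cdot a}. \tag{13}$$

Since $n\ge3$, convexity of $\log\cosh$ gives $n\,\ell(\delta)\le\log\cosh(n\delta/2)$. Therefore

$$\langle\phi_t,\phi_a\rangle\overset{(a)}{\le}H(t,a)\,\lambda^{-1}e^{2\lambda\,t\cdot a}\overset{(b)}{\le}H(t,a)\big(e^{2t\cdot a}+\lambda^{-1}-1\big),$$

where (a) is Lemma 2 and (b) is the convexity inequality $e^{\lambda y}\le\lambda e^y+1-\lambda$.

Put $\bar\phi=\sum_t\mu(t)\phi_t$, $\lambda_t=2\sqrt{\sigma_t}/(1+\sigma_t)$ and $\Lambda=\sum_t\mu(t)/\lambda_t$. Both parts of (12), followed by the arithmetic-geometric mean inequality, give

$$\|\bar\phi\|^2\le\frac1M\sum_{t,a}\frac{\mu(t)\mu(a)}{\lambda(t,a)}=\frac1M\Big(\sum_t\mu(t)\sqrt{\sigma_t}\Big)\Big(\sum_t\frac{\mu(t)}{\sqrt{\sigma_t}}\Big)\le\frac{\Lambda^2}M. \tag{14}$$

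**Step 3: testing against the sphere.** Let $\phi_*=\mathbb E\,\phi_{\sqrt{z_0}\,\Omega}$. On this sphere $u=0$, $\sigma=1$ and $b=0$, so (13) and (6) give $\|\phi_*\|^2=m$. For $t\in\mathcal S$ and $\tau=\tau(u_t)$, (13) and the definition of $b$ give

$$\langle\phi_t,\phi_*\rangle=\frac{e^{-\eta z_0}}{\lambda_t}\,q(\tau)^{-n/2}\,F(z_0\lambda_t^2z_t).$$

We have $\lambda_t^2=1-\Delta(u_t,0)^2$ and $|\Delta(u_t,0)|\le|\tau|$. By (7), also $0\le\eta z_t/n\le u_t+\frac13$. Hence

$$1+\frac{\eta(\lambda_t^2z_t-z_0)}n=1+u_t-\Delta(u_t,0)^2\,\frac{\eta z_t}n\ \ge\ q(\tau).$$

Now (8) gives $\langle\phi_t,\phi_*\rangle\ge m/\lambda_t$. Averaging over $t$, and using Cauchy–Schwarz with (14),

$$m^2\Lambda^2\le\langle\bar\phi,\phi_*\rangle^2\le\frac{m\Lambda^2}M.$$

Thus $M\le1/m=e^{\Gamma_k(\gamma)}$.

Finally, by A.1 a smaller constant here would give a smaller constant in (3), which Section 2.3.1 excludes when $\gamma<2$. When $\gamma=2$, a single point of weight one gives equality. ∎

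### A.5 The Equality Criterion

**Theorem 3.** *For finite $\mathcal A=f(\mathcal X)$, the rates $R_X$ and $R_Y$ agree for all sources and all $D>0$ if and only if (4) can be satisfied for every $\hat t\in h(\mathcal Y)$.*

*Proof.* Suppose the condition holds. Given $\widehat Y$, choose $a^*\in\mathcal A$ minimising $\mathbb E[d_T(T,a)\mid\widehat Y]$, and let $\widehat X$ be a fixed preimage of $a^*$. A minimum is at most an average, so (4) bounds the conditional distortion of $a^*$ by that of $h(\widehat Y)$. With $\widehat Y$ generated from $Y$, the DPI gives $I(X;\widehat X)\le I(Y;\widehat Y)$. Hence $R_X\le R_Y$, and the reverse inequality always holds.

Suppose instead that the condition fails at $\hat t$. By the minimax theorem, there is a law of $T$ on $\mathcal A$ with

$$\mathbb E\,d_T(T,\hat t)<\min_{a\in\mathcal A}\mathbb E\,d_T(T,a).$$

Realise this law by choosing preimages, and take $D$ strictly between the two sides. A constant $\widehat Y$ gives $R_Y(D;T)=0$. By the DPI, $R_X(D;T)$ is at least the minimum of $I(T;\widehat T)$ over $\mathcal A$-valued $\widehat T$ with distortion at most $D$. This minimum is attained, and no $\widehat T$ independent of $T$ is feasible. Therefore $R_X(D;T)>0$. ∎
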